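# Preference Recoverability from Locally Reliable Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ugarte (2023) shows that a preference can be estimated consistently from error-prone choices on budget sets. He assumes that it lies in a known uniformly Lipschitzian class, that indifferences have probability zero, and that revealed preference favors the better of any two ranked regions of the consumption space. We construct an estimator that converges almost surely without the first two hypotheses, and with the third imposed only on nearby bundles and only to first order. The weaker condition admits smooth optimizers who err arbitrarily in a minority of the purchases of each bundle. For such consumers Ugarte's estimator can be inconsistent, however rare the errors are. The new estimator has no tuning parameter and runs in polynomial time for a fixed number of goods. Under a margin version of Ugarte's condition, it attains the minimax rate for general budget sets.

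*Natura non facit saltum.*

Motto of Marshall (1890)

# 1 Introduction

Samuelson (1948) and Houthakker (1950) recover an indifference curve by stringing together many revealed preferences between neighboring bundles. A consumer who makes mistakes seems to defeat this method, because one wrong comparison spoils a whole string. Ugarte (2023) therefore pools all the direct comparisons in the data and selects the preference that contradicts the fewest. His main theorem states that this Minimum Mistakes (MM) estimator converges in probability to the consumer's preference.

The behavioral hypothesis of that theorem is global. Whenever one region is better than another, however distant, the data must reveal the correct ranking strictly more often than the reverse. We show that this can fail for a consumer who never errs. We also show that arbitrarily rare errors can keep the MM estimator away from the truth.

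This paper proves that the global hypothesis is unnecessary. We assume only *local reliability*: revealed preference favors the better of two nearby regions when their utility difference is not negligible relative to their distance. Under this condition every continuous monotone preference is recovered almost surely (Theorem 2). We need no Lipschitz condition, no compact class of candidates, and no restriction on ties. The estimator returns to the classical strings of comparisons, but each step is now a statistical test between two small cubes, and the data determine the length of the steps.

Two further results accompany this one. Theorem 1 strengthens Ugarte's theorem for his own estimator: given local reliability, it suffices that distant comparisons do not point the wrong way. Theorem 3 gives rates. With $K$ goods, $N$ observations, and a global margin condition of exponent $\gamma\ge1$, the new estimator has uniform error of order $(\log N/N)^{1/(K+2\gamma)}$. It does not use $\gamma$, and no estimator does better.

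### 1.1 Related Literature

For error-free choices from linear budgets, Mas-Colell (1977, 1978) proves identification and asymptotic recovery of Lipschitzian preferences. Kübler et al. (2021) show that, for strictly convex Lipschitzian preferences, each strict comparison is eventually revealed by a finite chain.

For choices with errors, the closest paper is Ugarte (2023), whose environment and measure of rationality we adopt. He builds on Chambers et al. (2021), who study binary choices. Chambers et al. (2023) use monotonicity to recover preferences and utilities, again from binary choices. Our use of closed limits and of the Wald utility follows these two papers.

Other work imposes more structure on the utility or asks a different question. Lanier et al. (2026) consistently recover a concave quasilinear utility when perceived and actual prices have the same distribution. Birge et al. (2022) learn a linear utility from corrupted choices. Aguiar and Kashaev (2021) develop tests that allow for trembles and misperceived prices, and de Clippel and Rozen (2021) measure departures from first-order conditions. Our Proposition 1 asks that those conditions hold at the median, a restriction in the spirit of Manski (1985).

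Several of our devices have precedents. Simultaneous tests at all locations and scales are used by Dümbgen and Spokoiny (2001). Our choice of step length is related to the adaptation method of Lepskii (1991), and to the voting rule of Schulze (2011), which judges a path by its weakest link. The lower bound uses Fano's method (Tsybakov, 2009).

Section 2 sets out the model. Section 3 examines the MM estimator, Section 4 presents the new estimator and the main theorem, and Section 5 gives rates. Section 6 concludes. Proofs are in the appendices.

# 2 Setup

### 2.1 Choice Environment

Bundles lie in $\mathbb R^K_+$, with $K\ge2$. We write $\|\cdot\|$ for the $\ell^1$ norm and $\mathbf 1$ for the vector of ones. The operations $\vee$, $\wedge$ and $(\cdot)^+$ act coordinatewise. Open sets are relative to $\mathbb R^K_+$. A *cube* has edges parallel to the axes and is open unless we say otherwise.

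As in Forges and Minelli (2009) and Ugarte (2023), a budget set $B$ is compact, is closed downward, and contains a strictly positive bundle. It is described by its gauge $g(y)=\inf\{\lambda>0:y\in\lambda B\}$. An observation is a pair $(g,x)$ with $g(x)=1$.

**Assumption 1.** The data $\mathcal D_N=(g^i,x^i)_{i\le N}$ are the first $N$ terms of an i.i.d. sequence of observations with law $\mu$.

Fix a dominance relation $\trianglerighteq$, a continuous preorder extending $\ge$, with strict part $\rhd$. For observations $(g,x)$ and $(f,y)$, write $x\succ^D y$ if $z\rhd y$ for some $z$ with $g(z)=1$. Define $x\succsim^D y$ in the same way with $\trianglerighteq$. Our consistency proofs use only that $\succ^D$ is a measurable relation between two observations.

In all examples $\trianglerighteq$ is $\ge$. Then $g(y)<1$ implies $x\succ^Dy$, and $g(y)>1$ rules out $x\succsim^Dy$. In the *classical environment* we also have $g(y)=p\cdot y$ with $p\gg0$, so $x\succ^Dy$ exactly when $p\cdot(x-y)>0$.

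### 2.2 Preferences

A *preference* is a complete, transitive and continuous relation on $\mathbb R^K_+$ that is monotone: $x\ge y$ implies $x\succsim y$, and $x\gg y$ implies $x\succ y$.

**Assumption 2.** The consumer has a preference $\succsim^\star$.

Its *Wald utility* $w$ is defined by $x\sim^\star w(x)\mathbf 1$. It is continuous and represents $\succsim^\star$.

Closed relations $R_k$ converge to $R$ if every point of $R$ is a limit of points of $R_k$, and every limit of points taken along a subsequence of $(R_k)$ lies in $R$. This is closed convergence, under which the closed relations form a compact metrizable space (Hildenbrand, 1974).

### 2.3 Data Generating Process

Let $\mu_X$ be the law of the chosen bundle, and let $\mu^2$ be the law of two independent observations with bundles $x$ and $y$. The net evidence for a set $A$ against a set $B$ is

$$\sigma(A,B)=\mu^2(x\in A,\ y\in B,\ x\succ^Dy)-\mu^2(x\in A,\ y\in B,\ y\succ^Dx).$$

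Its conditional version is $\theta(A,B)=\sigma(A,B)/(\mu_X(A)\mu_X(B))$, with $0/0=0$. A relation $R$ is *tie-free* if $\mu^2(x\ne y,\ xRy,\ yRx)=0$.

Write $A\succ^\star B$ if $x\succ^\star y$ for all $x\in A$ and $y\in B$. Ugarte's Assumption 4 requires, for all nonempty open $A\succ^\star B$,

$$\mu^2(x\in A,\ y\in B,\ x\succ^Dy)>\mu^2(x\in A,\ y\in B,\ y\succsim^Dx).\tag{G}$$

We replace it with the following condition.

**Assumption 3** (Local reliability). Some continuous utility $u$ for $\succsim^\star$ has this property. For all $M,\delta>0$ there is $r>0$ such that $\sigma(A,B)>0$ whenever $A,B\subset(0,M)^K$ are cubes with

$$\|x-y\|\le r\quad\text{and}\quad u(x)-u(y)>\delta\|x-y\|\qquad\text{for all }x\in A,\ y\in B.$$

Condition (G) implies Assumption 3, with any continuous utility. Assumption 3 allows distant comparisons to be systematically wrong. It allows the same for nearby comparisons whose utility difference is of smaller order than their distance.

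The next result, proved in Appendix A, gives a sufficient condition in terms of prices.

**Proposition 1.** *In the classical environment, suppose that $\succsim^\star$ has a continuously differentiable utility $u$ on $\mathbb R^K_+$ and that $\mu_X$ has full support. Assumption 3 holds if, for $\mu_X$-almost every $x\gg0$,*

$$\Pr(p\cdot v>0\mid x)>1/2\qquad\text{for every }v\text{ with }\nabla u(x)\cdot v>0.\tag{1}$$

By the first-order conditions, (1) holds if, given the bundle, the choice is optimal with probability above one half. The other choices are unrestricted. It also holds if $p$ is positively proportional to $\nabla u(x)$ plus an error whose conditional law is symmetric and has zero in its support. With two goods and $\nabla u\gg0$, it says that the marginal rate of substitution is the unique conditional median of the price ratio. Like (G), it restricts the budgets and the behavior jointly.

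**Example 1.** Let $K=2$. For $t\in[0,1]$, let $\succsim_t$ be represented by

$$u_t(x)=(1+t)\log(1+x_1)+x_2,$$

and let $\succsim^\star=\succsim_0$. The variables $\log(1+x_1)$ and $x_2$ are independent standard exponentials. Independently, $\xi=1$ with probability $1-\varepsilon$ and $\xi=2$ with probability $\varepsilon$. Prices are proportional to $(\xi/(1+x_1),1)$ and satisfy $p\cdot x=1$. Thus the consumer optimizes, except that with probability $\varepsilon$ she values the first good twice as much as she should.

# 3 Measure of Rationality

Ugarte measures the distance between the data and a preference by

$$d(\mathcal D_N,\succsim)=\frac{\#\{(i,j):i\ne j,\ x^i\succ^Dx^j,\ x^j\succsim x^i\}}{\#\{(i,j):i\ne j,\ x^i\succ^Dx^j\}}.$$

An *MM estimator* over a class $\mathcal P$ minimizes this distance. The minimum $\Delta(\mathcal D_N)$ is meant to estimate the consumer's own rate of mistakes,

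$$\Delta^\star=\mu^2(y\succsim^\star x\mid x\succ^Dy).$$

Theorem 2 of Ugarte (2023) states that MM estimators converge in probability to $\succsim^\star$ if (G) holds and $\mathcal P$ is a compact, uniformly Lipschitzian class of tie-free preferences containing $\succsim^\star$. Part (a) of the following result, proved in Appendix B, contains that theorem.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*

$$\sigma(A,B)\ge0\quad\text{for all open }A\succ^\star B.\tag{W}$$

*Let $\succsim^N$ be MM estimators over a class $\mathcal P$ of preferences containing $\succsim^\star$.*

*(a) If $\mathcal P$ is compact and its members are tie-free, then $\succsim^N\to\succsim^\star$ almost surely.*

*(b) If $\mu_X$ has a density, then $\mathcal P$ may be arbitrary: almost surely, every limit point of $(\succsim^N)$ agrees with $\succsim^\star$ on $\mathbb R^K_{++}$.*

Unlike (G), condition (W) is automatic for a consumer who never errs. It is fragile, however, as the next result shows. The proof is in Appendix C.

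**Proposition 2.** *Consider Example 1.*

*(a) For $0\le\varepsilon<1/2$, Assumption 3 holds and (G) fails.*

*(b) Let $0<\varepsilon<1/2$, and let $\mathcal P$ be any class of preferences containing $\{\succsim_t:t\in[0,1]\}$. Almost surely, no subsequence of MM estimators converges to $\succsim^\star$, and $\limsup_N\Delta(\mathcal D_N)<\Delta^\star$.*

*(c) If the inequality $\sigma(A,B)>0$ in Assumption 3 is made weak, or is required for only one fixed $\delta>0$, then the assumption no longer identifies the preference.*

Part (b) applies even to the correctly specified one-parameter class. Recovery under Assumption 3 therefore requires a different estimator.

# 4 Preference Estimator

### 4.1 Links and Chains

Call $(z,z',s)$ *admissible* if $z,z'\in\mathbb R^K_+$, $z\not\ge z'$, and $0<s\le\min\{\|z-z'\|,z_1,\dots,z_K\}$. Its cubes are

$$A=z-(0,s)^K,\qquad B=z'+(0,s)^K.$$

They are disjoint. Since $A$ lies below $z$ and $B$ lies above $z'$, evidence for $A$ against $B$ is also evidence for $z$ against $z'$.

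Let $n_A$ and $n_B$ count the chosen bundles in the two cubes, and let $n=\min\{n_A,n_B\}$. When $n\ge1$, put

$$S=\frac1{n_An_B}\sum_{i:\,x^i\in A}\ \sum_{j:\,x^j\in B}\big(\mathbb 1\{x^i\succ^Dx^j\}-\mathbb 1\{x^j\succ^Dx^i\}\big),\qquad \tau=\sqrt{\frac{8(K+1)\log N}{n}}.$$

A *scale* is a number $2^{-j}$ with $j\in\{0,1,2,\dots\}$. Let $h_N$ be the largest scale not exceeding $1/N$. Set $T_N=h_N\mathbb Z\cap[0,N]$ and $\Gamma_N=T_N^K$.

**Definition 1.** A pair $(z,z')$ is a *descent* if $z\ge z'$. A pair of points of $\Gamma_N$ is a *link* if, for some $s\in T_N$, the triple $(z,z',s)$ is admissible and has $n\ge1$ and $S>\tau$. An *$(r,m)$-chain* is a finite sequence in $\Gamma_N\cap[0,m]^K$, of total length at most $Km$, in which each step is a descent or a link of length at most $r$. Lengths are measured by $\|\cdot\|$.

The bound on total length matters. A short link may gain a little utility per unit of length, and unrestricted chains could accumulate such gains.

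For $x\in\Gamma_N$, let $m(x)$ be the least positive integer $m$ with $x\in[0,m]^K$. For $r\in T_N\cap(0,1]$, define

$$\begin{aligned}
\underline w_r(x)&=\max\{t:\text{an }(r,m(x))\text{-chain leads from some }y\le x\vee r\mathbf 1\text{ to }t\mathbf 1\},\\
\overline w_r(x)&=\min\{t:\text{an }(r,m(x))\text{-chain leads from }t\mathbf 1\text{ to some }y\ge x\}.
\end{aligned}$$

The two sets contain $0$ and $m(x)$, respectively. The term $x\vee r\mathbf 1$ leaves room for a cube below bundles near the boundary.

### 4.2 Consistency

For very small $r$ there are few links, so $\underline w_r$ is too low and $\overline w_r$ is too high. For large $r$ the links may be wrong, and the two values may pass each other. Since $\underline w_r$ is nondecreasing in $r$ and $\overline w_r$ is nonincreasing, we take the level at which they cross.

**Definition 2.** For $x\in\Gamma_N$, let

$$V(x)=\max_{r\in T_N\cap(0,1]}\min\{\underline w_r(x),\overline w_r(x)\},\qquad \bar V(x)=\max\{V(y):y\in\Gamma_N,\ y\le x\}.$$

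Extend $\bar V$ to $[0,N]^K$ by multilinear interpolation. The *chain estimator* $\widehat\succsim_N$ is the preference represented by

$$\hat u_N(x)=\bar V(x\wedge N\mathbf 1)+\|x\|/N.$$

The function $\hat u_N$ is continuous and strictly increasing in each good. In finite samples it need not respect a dominance relation larger than $\ge$. The following is our main result, and its proof is in Appendix D.

**Theorem 2.** *Under Assumptions 1–3, almost surely $\hat u_N\to w$ uniformly on bounded subsets of $\mathbb R^K_+$, and*

$$\widehat\succsim_N\to\ \succsim^\star.$$

*If $\succsim^\star$ is tie-free, then also $d(\mathcal D_N,\widehat\succsim_N)\to\Delta^\star$ almost surely.*

In particular, at most one preference satisfies Assumption 3 for a given $\mu$. The last statement supplies a consistent measure of rationality in cases, such as Example 1, where $\Delta(\mathcal D_N)$ is inconsistent.

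### 4.3 Computation

Since $|T_N|\le2N^2$, there are at most $(2N^2)^{2K+1}$ tests, each using at most $N^2$ pairs of observations. For each $(r,m)$, one all-pairs shortest path computation finds the pairs of grid points joined by a chain. Given the table of direct revealed preferences, the estimator therefore takes $N^{O(K)}$ operations. Ugarte's procedure, by comparison, solves a minimum feedback arc set problem, which is NP-hard on general graphs.

# 5 Rates of Convergence

Rates require a quantitative form of reliability. Fix an integer $M\ge2$ and constants $\Lambda\ge2$, $c,\alpha>0$ and $\gamma,L\ge0$. Let $\mathcal M$ be the set of pairs $(\mu,\succsim^\star)$ satisfying Assumptions 1 and 2 and the following conditions.

1. $|w(x)-w(y)|\le\Lambda\|x-y\|_\infty$ on $[0,M+1]^K$.
2. $\mu_X(A)\ge c\operatorname{vol}(A)$ for every cube $A\subset(0,M+1)^K$.
3. $\theta(A,B)\ge ct^\gamma$ whenever $t\in(0,1]$ and $A,B\subset(0,M+1)^K$ are cubes with
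$$w(x)-w(y)\ge t+L\|x-y\|^{1+\alpha}\qquad\text{for all }x\in A,\ y\in B.$$

For $L=0$, the third condition is a margin version of (G). For $L>0$ it is a margin version of Assumption 3. For instance, the proof of Proposition 1 verifies it with $\gamma=0$ and a suitable $L$ when $\nabla w$ is $\alpha$-Hölder and each choice is optimal with conditional probability at least $(1+c)/2$.

Write $Q=[1/M,M]^K$ and

$$\rho_N=\left(\frac{\log N}{N}\right)^{1/(K+2\gamma)}.$$

**Theorem 3.** *There are positive constants $C$, $c'$ and $N_0$, depending only on $K$ and the constants defining $\mathcal M$, such that the following hold for $N\ge N_0$.*

*(a) For every member of $\mathcal M$, with probability at least $1-CN^{-2}$,*

$$\sup_Q|\hat u_N-w|\le\begin{cases}C\rho_N&\text{if }L=0,\\ C\rho_N^{\alpha/(1+\alpha)}&\text{if }L>0.\end{cases}$$

*(b) Let $L=0$, $\gamma\ge1$ and $c\le\min\{e^{-K(M+1)},4^{-\gamma}/2\}$. For every estimator $\tilde u_N$, some member of $\mathcal M$ has*

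$$\Pr\Big(\sup_Q|\tilde u_N-w|\ge c'\rho_N\Big)\ge\frac12.$$

*This member can be chosen to satisfy (G) on all of $\mathbb R^K_+$ and to have a density of choices.*

The proof is in Appendix E. When distant comparisons are reliable with a margin as in part (b), guarding against their failure thus costs only a constant factor.

# 6 Concluding Remarks

Comparisons between nearby bundles are enough to recover a preference from inconsistent choices, even when they are right only on balance and only to first order. Giving distant comparisons equal weight can turn rare errors into a permanent bias.

Our lower bound uses nonlinear budget sets. We do not claim that the rates are optimal for linear budgets, for $L>0$, or for $\gamma<1$. The running time is polynomial but of high degree, and a version suited to small experiments would need a coarser grid and less conservative tests.

# A Proof of Proposition 1

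Fix $M$ and $\delta$. Choose $r$ so that $\|\nabla u(x)-\nabla u(y)\|_\infty\le\delta$ whenever $x,y\in[0,M]^K$ and $\|x-y\|\le r$.

Take cubes $A,B$ as in Assumption 3, points $x\in A$ and $y\in B$, and $v=x-y$. By the mean value theorem, both $\nabla u(x)\cdot v$ and $\nabla u(y)\cdot v$ are at least $u(x)-u(y)-\delta\|v\|>0$. For almost every such pair, (1) gives

$$\Pr(x\succ^Dy\mid x,y)=\Pr(p\cdot v>0\mid x)>\tfrac12>\Pr(p'\cdot v<0\mid y)=\Pr(y\succ^Dx\mid x,y),$$

where $p'$ is the price at which $y$ is chosen. Since $\mu_X(A)\mu_X(B)>0$, integration gives $\sigma(A,B)>0$. $\square$

# B Proof of Theorem 1

For a Borel set $E$ of pairs of bundles, let $E^\top=\{(y,x):(x,y)\in E\}$ and

$$\nu(E)=\mu^2((x,y)\in E,\ x\succ^Dy),\qquad\sigma(E)=\nu(E)-\nu(E^\top).$$

Thus $\sigma(A\times B)=\sigma(A,B)$. For a closed relation $R$, put $\pi(R)=\nu(\{(x,y):yRx\})$.

Assumption 3 implies $\mu^2(x\succ^Dy)>0$. Indeed, take $M=3$ and $0<\delta<(u(2\cdot\mathbf 1)-u(\mathbf 1))/K$. Cut the segment from $\mathbf 1$ to $2\cdot\mathbf 1$ into pieces shorter than $r$. On some piece the utility increment exceeds $\delta$ times the length, and small cubes around its endpoints have $\sigma>0$.

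**Lemma 1.** *Under Assumptions 1–3, the following holds on one event of probability one. Whenever $N_k\to\infty$ and preferences $\succsim_k$ converge to a tie-free relation $R$,*

$$d(\mathcal D_{N_k},\succsim_k)\to\pi(R)/\mu^2(x\succ^Dy).$$

*Proof.* Let $\nu_N(E)$ be the fraction of pairs $i\ne j$ with $(x^i,x^j)\in E$ and $x^i\succ^Dx^j$. By the strong law for U-statistics (Hoeffding, 1961), almost surely $\nu_N\to\nu$ on the following countable family: the whole space, the diagonal $I$, and all finite unions of closed dyadic cubes in $\mathbb R^{2K}_+$.

The relation $R$ is closed and complete, so $P=\{(x,y):\text{not }yRx\}$ is open. Let $F\subset P$ be a finite union of closed dyadic cubes. For large $k$ we have $x\succ_ky$ for all $(x,y)\in F$. Otherwise compactness would give a point of $F$ with $yRx$.

Hence, for large $k$, the set $E_k=\{(x,y):y\succsim_kx\}$ contains the disjoint sets $F^\top$ and $I$, and it misses $F$. Therefore

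$$\nu(F^\top)+\nu(I)\le\liminf_k\nu_{N_k}(E_k)\le\limsup_k\nu_{N_k}(E_k)\le\nu(F^c).$$

Let $F$ increase to $P$. Since $R$ is complete and tie-free, both bounds tend to $\pi(R)$. Dividing by the total mass of $\nu_{N_k}$ proves the claim. $\square$

The next two lemmas are also used for Theorems 2 and 3. Let $u$ be a continuous utility for $\succsim^\star$ and $M$ a positive integer. Define

$$\omega(s)=\max\{|u(x)-u(y)|:x,y\in[0,M+1]^K,\ \|x-y\|_\infty\le s\}.$$

A *calibration* consists of scales $r$ and $s\le r/2$ and numbers $\beta>0$ and $\delta\ge0$. Given a calibration, set

$$G=s\mathbb Z^K\cap[s,M]^K,\qquad H=\Big(\frac{2KM}r+1\Big)(\beta+\omega(s)),\qquad e=KM\delta+H+2\omega(s).$$

A pair $(z,z')$ in $G$ is *clear* if $z\not\ge z'$, $\|z-z'\|\le r$ and $u(z)-u(z')\ge\beta$. For a clear pair, $(z,z',s)$ is admissible.

**Lemma 2.** *If $a,b\in G$ and $u(a)-u(b)\ge H$, there is a sequence in $G$ from $a$ to $b$, monotone in each coordinate, whose steps are descents or clear pairs.*

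*Proof.* Suppose the sequence has reached $z$, with $z\not\ge b$ and $u(z)-u(b)\ge\beta$. Choose $v,v'\in s\mathbb Z^K$ with $0\le v\le(b-z)^+$, $0\le v'\le(z-b)^+$ and

$$\|v\|=\min\{r/2,\|(b-z)^+\|\},\qquad\|v'\|=\min\{r/2,\|(z-b)^+\|\}.$$

These vectors have disjoint supports. Walk from $z+v$ to $z+v-v'$, which we call the first leg, and then on to $z-v'$, lowering one coordinate by $s$ at a time. Let $z'$ be the first point of the walk with $u(z')\le u(z)-\beta$. If there is none, let $z'=z-v'$.

The point $z'$ lies coordinatewise between $z$ and $b$, and $(z,z')$ is a descent or a clear pair. Since $u(z+v)\ge u(z)$, we have

$$u(z')\ge u(z)-\beta-\omega(s).$$

We claim that $\|z-z'\|\ge r/2$ or $z'\ge b$.

- If $z'$ is on the first leg, then either $\|v\|=r/2$, which gives the first alternative, or $v=(b-z)^+$, which gives the second.
- Otherwise $u(z+v-v')>u(z)-\beta\ge u(b)$, so $z+v-v'\not\le b$. This forces $v'\ne(z-b)^+$, and hence $\|z-z'\|\ge\|v'\|=r/2$.

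Start at $a$ and repeat this step. All steps move toward $b$ in each coordinate, so their total length is at most $KM$. Whenever the current point satisfies $z\not\ge b$, at most $2KM/r$ steps have been made. Then

$$u(z)\ge u(a)-(2KM/r)(\beta+\omega(s))\ge u(b)+\beta,$$

and the construction can continue. It must therefore reach a point $z\ge b$, and a final descent ends at $b$. $\square$

Consider an admissible triple $(z,z',s')$ with $z,z'\in[0,M]^K$ and $\|z-z'\|\le1$. Its cubes lie in $(0,M+1)^K$, and

$$\|x-y\|\le(2K+1)\|z-z'\|,\qquad u(y)-u(x)\ge u(z')-u(z)\qquad(x\in A,\ y\in B).\tag{2}$$

**Lemma 3.** *Let $u$ be as in Assumption 3. For every $M$ and $\eta>0$ there is a calibration with $\max\{r,\omega(r),e\}\le\eta$ and the following properties.*

*(i) If $(z,z',s')$ is admissible, $z,z'\in[0,M]^K$, $\|z-z'\|\le r$ and $u(z')-u(z)>\delta\|z-z'\|$, then its cubes satisfy $\sigma(A,B)<0$.*

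*(ii) If $(z,z')$ is clear, the cubes of $(z,z',s)$ satisfy $A\succ^\star B$ and $\sigma(A,B)>0$.*

*Proof.* Let $\delta=\eta/(18KM)$, and let $r_0$ be given by Assumption 3 for $M+1$ and $\delta/(2K+1)$. Choose a scale $r\le\min\{\eta,r_0/(2K+1)\}$ with $\omega(r)\le\eta$. Then choose a scale $s\le r/2$ with $\omega(s)\le\delta r$, and set $\beta=4\delta r$. We obtain

$$e\le KM\delta+5(2KM+1)\delta+2\delta\le\eta.$$

In case (i), the inequalities (2) show that Assumption 3 applies to $(B,A)$. In case (ii), all $x\in A$ and $y\in B$ satisfy $\|x-y\|\le r_0$ and

$$u(x)-u(y)\ge\beta-2\omega(s)\ge2\delta r>\delta\|x-y\|/(2K+1),$$

so it applies to $(A,B)$. $\square$

*Proof of Theorem 1.* We first show that $\sigma$ is nonnegative on Borel subsets of the open set $\succ^\star$. A half-open dyadic cube of $\mathbb R^{2K}_+$ whose closure lies in $\succ^\star$ is a decreasing intersection of open products $A\times B\subset{\succ^\star}$. By (W), it has $\sigma\ge0$. Every open subset of $\succ^\star$ is a countable disjoint union of such cubes, and outer regularity extends the inequality to Borel subsets.

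Work on the event of Lemma 1. Let $R$ be the limit of a subsequence $(\succsim_k)$ of the estimators. Then

$$aRb,\quad x\gg a,\quad b\gg y\quad\Longrightarrow\quad\text{not }yRx.\tag{3}$$

Otherwise approximating pairs would give $x_k\succ_ka_k\succsim_kb_k\succ_ky_k\succsim_kx_k$ for large $k$.

In case (a), $R\in\mathcal P$, so $R$ and $\succsim^\star$ are tie-free. In case (b), (3) shows that the closed set of ties of $R$ meets each line with direction $(\mathbf 1,-\mathbf 1)$ at most once. It is therefore Lebesgue null, and $R$ is tie-free. The same argument applies to $\succsim^\star$.

Lemma 1 and minimality now give $\pi(R)\le\pi(\succsim^\star)$. Since both relations are tie-free,

$$\pi(R)-\pi(\succsim^\star)=\sigma(E),\qquad E=\{(x,y):x\succ^\star y,\ yRx\}.$$

Thus $\sigma$ vanishes on every Borel subset of $E$.

Take strictly positive bundles $a\succ^\star b$ with dyadic rational coordinates. Apply Lemma 3 with $M$ large and $\eta$ small, so that $a,b\in G$ and $u(a)-u(b)\ge H$. Let $(z,z')$ be clear. If $z'\succsim_kz$ for infinitely many $k$, monotonicity gives $yRx$ for all $x\in A$ and $y\in B$. Then $A\times B\subset E$, contradicting $\sigma(A,B)>0$.

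So for large $k$, each of the finitely many clear pairs has $z\succ_kz'$. Lemma 2 and transitivity give $a\succsim_kb$, and hence $aRb$. Such pairs $(a,b)$ are dense in $\succsim^\star$, so ${\succsim^\star}\subset R$.

Finally, let $x\succ^\star y$. If $x\gg0$, choose $a\ll x$ and $b\gg y$ with $a\succ^\star b$. Then (3) excludes $yRx$, which proves (b). In case (a), for any $x$, choose $b\gg y$ with $x\succ^\star b$. Since $R$ is a preference and $xRb$, again $yRx$ fails. Hence every limit point equals $\succsim^\star$, and compactness proves (a). $\square$

# C Proof of Proposition 2

For two independent observations, put $a=\log(1+x_1)-\log(1+y_1)$ and $b=x_2-y_2$. These are independent standard Laplace variables, with distribution function $F$. With $\xi$ taken from the first observation,

$$x\succ^Dy\iff b>-\xi(1-e^{-a}),\qquad y\succsim_tx\iff b\le-(1+t)a.$$

(a) Proposition 1 gives Assumption 3. On the nonempty open set where $a<0$ and $-a<b<e^{-a}-1$, we have $x\succ^\star y$ but never $x\succ^Dy$. Hence (G) fails.

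(b) We have

$$\pi(\succsim_t)=\mathbb E\Big[\big(F(\xi(1-e^{-a}))-F((1+t)a)\big)^+\Big].$$

The integrand is Lipschitz in $t$ with constant $|a|/2$, and $\xi(1-e^{-a})\ne a$ almost surely. By dominated convergence, the right derivative at $t=0$ is

$$-\mathbb E\big[aF'(a)\,\mathbb 1\{\xi(1-e^{-a})>a\}\big].$$

The event in the indicator is $\{\xi=2,\ 0<a<a_0\}$, where $a_0$ is the positive root of $2(1-e^{-a})=a$. The derivative is therefore negative, and $\pi(\succsim_t)<\pi(\succsim^\star)$ for some $t\in(0,1]$.

Both preferences are tie-free, so Lemma 1 gives

$$\limsup_N\Delta(\mathcal D_N)\le\lim_Nd(\mathcal D_N,\succsim_t)<\Delta^\star.$$

Along a subsequence of MM estimators converging to $\succsim^\star$, the same lemma would give $\Delta(\mathcal D_N)\to\Delta^\star$, a contradiction.

(c) If $\varepsilon=1/2$, both $u_0$ and $u_1$ satisfy (1) with a weak inequality. The proof of Proposition 1 then gives the weak form of Assumption 3 for both.

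Now let $\varepsilon=0$, fix $\delta$, and take $0<t<\min\{\delta,1\}$. Then $u_t(x)-u_t(y)>\delta\|x-y\|$ implies $u_0(x)-u_0(y)>(\delta-t)\|x-y\|$. So both $u_0$ and $u_t$ satisfy the condition for this $\delta$. $\square$

# D Proof of Theorem 2

Let $\mathcal E_N$ be the event that $|S-\theta(A,B)|\le\tau$ for every admissible triple in $\Gamma_N\times\Gamma_N\times T_N$ with $n\ge1$.

**Lemma 4.** *$\Pr(\mathcal E_N^c)\le4^{K+1}N^{-2}$.*

*Proof.* Fix a triple, and condition on which observations fall in $A$, in $B$, or in neither. Then $S$ is a two-sample U-statistic with kernel in $[-1,1]$ and mean $\theta(A,B)$. For such a statistic, Hoeffding (1963, Section 5) gives

$$\Pr(|S-\theta(A,B)|\ge t)\le2e^{-nt^2/2}.$$

At $t=\tau$ this equals $2N^{-4(K+1)}$. There are at most $(2N^2)^{2K+1}$ triples, and the union bound gives the claim. $\square$

On $\mathcal E_N$, a triple with $\theta(A,B)\le0$ produces no link, and a triple with $\theta(A,B)>2\tau$ produces one. The next lemma is deterministic. It uses the notation of Appendix B, together with the continuous, strictly increasing function $\varphi(t)=u(t\mathbf 1)$.

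**Lemma 5.** *Fix $M\le N$ and a calibration with $s\ge h_N$. Suppose that*

*(i) every link $(z,z')$ in $[0,M]^K$ of length at most $r$ satisfies $u(z')-u(z)\le\delta\|z-z'\|$, and*

*(ii) every clear pair is a link.*

*Then, for every $x\in\Gamma_N\cap[0,M]^K$,*

$$u(x)-e\le\varphi(\bar V(x))\le u(x\vee r\mathbf 1)+e.\tag{4}$$

*Proof.* Let $m=m(x)\le M$. By (i), utility rises by at most $KM\delta$ along an $(r,m)$-chain. Hence

$$\varphi(\underline w_r(x))\le u(x\vee r\mathbf 1)+KM\delta,\qquad\varphi(\overline w_r(x))\ge u(x)-KM\delta.$$

For the opposite bounds, note that by (ii) a sequence from Lemma 2 with endpoints in $[0,m]^K$ is an $(r,m)$-chain.

Round $x\vee r\mathbf 1$ down to a point $a\in G$, so that $u(a)\ge u(x)-\omega(s)$. Let $t$ be the largest element of $s\mathbb Z\cap[s,m]$ with $\varphi(t)\le u(a)-H$, or $t=0$ if there is none. Lemma 2, or a single descent, gives a chain from $a$ to $t\mathbf 1$. Since $\varphi(m)\ge u(a)$, we have $t<m$ and $\varphi(t+s)>u(a)-H$. Therefore

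$$\varphi(\underline w_r(x))\ge u(x)-H-2\omega(s).$$

Next let $b$ be the least point of $G$ with $b\ge x$. Then $b\le m\mathbf 1$ and $u(b)\le u(x)+\omega(s)$. Let $t$ be the least element of $s\mathbb Z\cap[s,m]$ with $\varphi(t)\ge u(b)+H$, or $t=m$ if there is none. Lemma 2, or a single descent, gives a chain from $t\mathbf 1$ to $b$. In either case $\varphi(t-s)<u(b)+H$. Therefore

$$\varphi(\overline w_r(x))\le u(x)+H+2\omega(s).$$

Thus (4) holds with either $\underline w_r(x)$ or $\overline w_r(x)$ in place of $\bar V(x)$. We also have

$$\min\{\underline w_r(x),\overline w_r(x)\}\le V(x)\le\max\{\underline w_r(x),\overline w_r(x)\}.$$

The first inequality follows from the definition of $V$. The second holds because $\underline w_{r'}\le\underline w_r$ for $r'\le r$, and $\overline w_{r'}\le\overline w_r$ for $r'\ge r$. So $V$ satisfies (4) as well. Finally, $\bar V\ge V$ and the upper bound in (4) is nondecreasing in $x$, which gives (4) for $\bar V$. $\square$

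*Proof of Theorem 2.* By Lemma 4 and the Borel–Cantelli lemma, almost surely $\mathcal E_N$ holds for all large $N$. Fix $M$ and $\eta$, and take the calibration from Lemma 3. On $\mathcal E_N$, Lemma 3(i) gives condition (i) of Lemma 5.

The clear pairs form a finite set that does not depend on $N$, and they lie in $\Gamma_N$ for large $N$. By Lemma 3(ii), each has $\theta(A,B)>0$, so both of its cubes have positive probability. The strong law gives $\tau\to0$ for these cubes. Hence condition (ii) also holds for all large $N$, almost surely.

Lemma 5 now yields $|\varphi(\bar V(x))-u(x)|\le2\eta$ on $\Gamma_N\cap[0,M]^K$ for all large $N$. Intersect these events over integers $M$ and rational $\eta>0$. We have $u=\varphi\circ w$, both $\bar V$ and $w$ take values in $[0,M]$ on $[0,M]^K$, and $\varphi^{-1}$ is uniformly continuous on $[\varphi(0),\varphi(M)]$. Therefore

$$\max_{\Gamma_N\cap[0,M]^K}|\bar V-w|\to0.$$

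Interpolation averages values at grid points within $h_N$ in each coordinate, and $w$ is continuous. It follows that $\hat u_N\to w$ uniformly on $[0,M]^K$.

If $\hat u_N(x_N)\ge\hat u_N(y_N)$ along a subsequence with $(x_N,y_N)\to(x,y)$, then $w(x)\ge w(y)$. Conversely, if $x\succsim^\star y$, then for each $t>0$ we have $\hat u_N(x+t\mathbf 1)>\hat u_N(y)$ for all large $N$. These two facts give $\widehat\succsim_N\to\succsim^\star$. The last claim of the theorem follows from Lemma 1. $\square$

# E Proof of Theorem 3

*Proof of (a).* We apply Lemma 5 with $u=w$, so that $\varphi(t)=t$ and $\omega(s)\le\Lambda s$. Let $s$ be the scale in $[C_1\rho_N,2C_1\rho_N)$, where $C_1\ge1$ is a large constant. Let $r$ be the largest scale not exceeding $1/M$ if $L=0$, and not exceeding $\min\{1/M,\rho_N^{1/(1+\alpha)}\}$ if $L>0$. For large $N$ we have $h_N\le s\le r/2$. Put

$$\delta=L(2K+1)^{1+\alpha}r^\alpha,\qquad\beta=(1+2\Lambda)s+\delta r.$$

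By (2), the cubes of an admissible triple with $z,z'\in[0,M]^K$ and $\|z-z'\|\le r$ satisfy $L\|x-y\|^{1+\alpha}\le\delta\|z-z'\|$. If $w(z')-w(z)>\delta\|z-z'\|$, the margin condition therefore gives $\theta(B,A)>0$. So condition (i) of Lemma 5 holds on $\mathcal E_N$.

For a clear pair, $w(x)-w(y)\ge\beta-2\Lambda s=s+\delta r$ on $A\times B$. Hence $\theta(A,B)\ge cs^\gamma$. These cubes are cells of the grid of mesh $s$ in $(0,M+1)^K$. Since

$$Ns^K\ge Ns^{K+2\gamma}\ge C_1^K\log N,$$

there are at most $(M+1)^KN$ cells. By the Chernoff bound, a given cell holds fewer than $cNs^K/2$ observations with probability at most $\exp(-cNs^K/8)$. This is at most $N^{-3}$ for large $C_1$. Outside an event of probability $O(N^{-2})$, all clear pairs therefore have

$$\tau^2\le\frac{16(K+1)\log N}{cNs^K}\le\frac{16(K+1)}{cC_1^K}\,s^{2\gamma}<\frac{c^2s^{2\gamma}}4,$$

again for large $C_1$. On $\mathcal E_N$ this gives condition (ii).

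The grid points used to interpolate at a point of $Q$ lie in $[r,M]^K$, where $x\vee r\mathbf 1=x$. Lemma 5 gives

$$\sup_Q|\hat u_N-w|\le e+\Lambda h_N+KM/N=O(s/r+Lr^\alpha).$$

The choice of $r$ yields the stated bounds. $\square$

*Proof of (b).* We construct many members of $\mathcal M$ that are hard to tell apart.

*Preferences.* Let $\lambda=\kappa\rho_N$, with $\kappa\in(0,1]$ to be chosen, and take $N$ large enough that $\lambda\le1/12$. The box $[1,\frac43]\times[\frac53,2]^{K-1}\subset Q$ contains no multiple of $\mathbf 1$. It contains $J=\lfloor1/(6\lambda)\rfloor^K$ disjoint cubes of side $2\lambda$, with centers $z^1,\dots,z^J$. Define $\psi_0=0$ and

$$w_0(x)=\frac{\|x\|}K,\qquad\psi_j(x)=\frac{(\lambda-\|x-z^j\|_\infty)^+}{2K},\qquad w_j=w_0+\psi_j.$$

Each $w_j$ is $2$-Lipschitz for $\|\cdot\|_\infty$. It satisfies $w_j(x)-w_j(y)\ge\|x-y\|/(2K)$ for $x\ge y$, and $w_j(t\mathbf 1)=t$. It is thus the Wald utility of a strictly monotone preference. For $j\ne j'$ we have $\sup_Q|w_j-w_{j'}|=\lambda/(2K)$.

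*Observations.* Let $\phi$ be the odd function with

$$\phi(a)=\min\{1,\max\{\lambda^{\gamma-1}a,\ a^\gamma\}\}\qquad(a\ge0).$$

It is continuous, nondecreasing, convex on $[0,1]$, and linear on $[-\lambda,\lambda]$. Let $\zeta$ have distribution function $(1+\phi)/2$, and put $q_j(x)=\frac14+\frac12\phi(\psi_j(x))$.

Under $\mu_j$, the coordinates of $x$ are independent standard exponentials, so the density condition holds. Given $x$, and with $\zeta$ drawn independently, let

$$T=\begin{cases}w_0(x)+\zeta&\text{with probability }1/2,\\ M+2&\text{with probability }q_j(x),\\ 0&\text{with probability }1/2-q_j(x).\end{cases}$$

The budget has gauge

$$g(y)=\max\Big\{\min_k\frac{y_k}{x_k},\ \min\Big\{\max_k\frac{y_k}{x_k},\ \frac{w_0(y)}T\Big\}\Big\},$$

where the term $w_0(y)/T$ is omitted if $T\le0$. This function is continuous, nondecreasing, homogeneous of degree one, and positive away from the origin. It also satisfies $g(x)=1$, so $(g,x)$ is an observation.

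*The margin condition and (G).* If $y\ll x$ then $g(y)<1$, and if $y\gg x$ then $g(y)>1$. If $x$ and $y$ are not ordered by $\ge$, then $g(y)-1$ has the sign of $w_0(y)-T$. The remaining configurations, and the event $g(y)=1$, have probability zero. In particular $\succ^D$ and $\succsim^D$ agree almost surely.

Let $\theta_j(x,y)=\Pr(x\succ^Dy\mid x,y)-\Pr(y\succ^Dx\mid x,y)$, and suppose $w_j(x)>w_j(y)$. If $x\gg y$, then $\theta_j(x,y)=1$. For an unordered pair, with $a=w_0(x)-w_0(y)$, we have almost everywhere

$$\theta_j(x,y)=\tfrac12\phi(a)+q_j(x)\mathbb 1\{w_0(y)<M+2\}-q_j(y)\mathbb 1\{w_0(x)<M+2\}.$$

Up to a null set, there are two cases.

- Both $w_0(x)$ and $w_0(y)$ are below $M+2$, as always happens in $(0,M+1)^K$. Put $b=\psi_j(y)-\psi_j(x)$, so that $|b|\le\lambda/4$. Linearity near zero gives $\theta_j(x,y)=\frac12(\phi(a)-\phi(b))$, where $a-b=w_j(x)-w_j(y)$. Suppose $a-b\ge t$ with $t\in(0,1]$. The interval $[b,b+t/2]\subset[-1,1]$ contains a subinterval of length $t/4$ on one side of zero. Convexity and oddness give
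$$\theta_j(x,y)\ge\tfrac12\phi(t/4)\ge\tfrac12(t/4)^\gamma\ge ct^\gamma.$$
- One of them exceeds $M+2$. Then $w_j(x)>M+2$. Since $w_j\le3$ on the support of $\psi_j$, it follows that $w_0(x)=w_j(x)>M+2$ and $a>0$. Hence $\theta_j(x,y)\ge\frac12\phi(a)>0$.

Integration shows that each $\mu_j$, with the preference represented by $w_j$, belongs to $\mathcal M$ and satisfies (G).

*Information.* The laws $\mu_j$ and $\mu_0$ differ only through the probabilities of the last two cases for $T$, and only when $\psi_j(x)>0$. That event has probability at most $(2\lambda)^K$. Given $x$, the chi-square divergence between the two laws of the case is $2\phi(\psi_j(x))^2\le\lambda^{2\gamma}$. This bounds the Kullback–Leibler divergence, so data processing gives

$$\mathrm{KL}(\mu_j^N\,\|\,\mu_0^N)\le2^KN\lambda^{K+2\gamma}=2^K\kappa^{K+2\gamma}\log N.$$

By Fano's inequality, any rule that guesses $j\in\{1,\dots,J\}$ errs, for some $j$, with probability at least

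$$1-\frac{\max_j\mathrm{KL}(\mu_j^N\,\|\,\mu_0^N)+\log2}{\log J}.$$

Since $\log J/\log N\to K/(K+2\gamma)$, this is at least $1/2$ for small $\kappa$ and large $N$. An estimator with uniform error below $\lambda/(4K)$ on $Q$ determines $j$. The claim follows with $c'=\kappa/(4K)$. $\square$
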